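\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Optimal Feedback Synthesis under Budgets on Unsafe Time via Occupation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to steer a control-affine polynomial system at least expected cost when the expected time it may spend in given semialgebraic unsafe regions is limited. Optimal strategies are often discontinuous, and moment relaxations bound the optimal value without certifying a controller. We prove that, for an absolutely continuous initial distribution and strictly feasible budgets, polynomial state feedback has the same optimal value as arbitrary strategies with memory and randomization. We then give a hierarchy of semidefinite programs (SDPs) in which every feasible point yields a rational feedback that provably meets the budgets. The certified costs converge to the optimum, with no assumption of controllability or of regularity of an optimal control. In every dimension, the loss at order $r$ is at most $O(\log r/r)$ plus the cost of enlarging the unsafe regions by $O(\log r/r)$. This rate is sharp, logarithm included. When the unsafe region can be avoided, the certified unsafe time can be made exponentially small in $r$.
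\end{abstract}

\section{Introduction}
Many engineered systems tolerate a hazard for a limited time. Chen, Chen and Preciado~\cite{ccp} accordingly proposed to measure safety by the expected time spent in an unsafe region, and they obtained convergent semidefinite upper bounds on this time for a given polynomial system. Barrier conditions for related quantities have since been developed for stochastic systems~\cite{xue}. The purpose of such a notion is to trade safety against performance, and path planning under it is left as future work in~\cite{ccp}. This raises two questions. Which trade-offs can a regular feedback achieve? Can convex optimization find that feedback?

Convex approaches to nonlinear control design are of two kinds: (i) relaxations over occupation measures, and (ii) restrictions to density functions. Relaxations give convergent lower bounds on the optimal cost~\cite{vinter,lhpt}, with polynomial rates under additional hypotheses~\cite{stl}. A polynomial controller can be fitted to the computed moments~\cite{mvtt}, but weak convergence of the fitted measures does not bound the behavior of the closed loop. Density methods originate with Rantzer~\cite{rantzer} and parametrize the feedback as a quotient of two unknown functions~\cite{ppr}. They accommodate safety constraints naturally~\cite{chenames}. The closest work to ours is that of Korda, Henrion and Jones~\cite{khj}, who synthesize rational controllers for discounted problems from polynomial densities. Their convergence theorem assumes that the optimal value can be approached by regular feedbacks, and it gives no rate.

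For problems without budgets, nearly optimal smooth feedbacks can be built from a sufficiently regular value function~\cite{kv}. Our situation is different. The unsafe time is a discontinuous functional, optimal paths may run along the boundary of the unsafe region, and the budget couples all initial states. In discrete time, deterministic policies suffice for atomless constrained problems~\cite{fp}, but those policies are only measurable.

The paper makes three contributions. First, we prove that polynomial feedback loses nothing against arbitrary strategies, so that the trade-off is described by a linear program (LP). Second, we give an SDP hierarchy that returns certified controllers, and we determine its worst-case rate of convergence. Third, we extend the method to exponentially small budgets, to budgets on individual trajectories, and to a known initial state.

Section~II states the problem and Section~III relates it to the LP. Section~IV contains the hierarchy and its guarantees. Section~V gives examples showing the limits of the results, and Section~VI concludes. Proofs are in the appendix.

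\textbf{Notations:} We write $\one_S$ for the indicator of $S$ and $\dv$ for the divergence in $x$. SOS stands for sum of squares, and an SOS matrix has the form $BB^\top$ with $B$ a polynomial matrix. We set $\delta_r=(\log r)/r$ for $r\ge2$.

\section{Problem Statement}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(t,x)+G(t,x)u,\quad u(t)\in U,\quad t\in[0,T],
\end{equation}
where $x\in\R^n$ and $f,G$ are polynomial. The input set
\[
U=\{u\mid A_0+\textstyle\sum_iu_iA_i\succeq0\}
\]
is compact and, after a translation, contains $0$. Let $\X\subset\R^n$ be a compact box and $K=[0,T]\times\X$. For a set $S=\{x\in\X\mid g_i(x)\ge0\ \forall i\}$ given by finitely many polynomials, its enlargement by $\delta\ge0$ is
\[
S^\delta=\{x\in\X\mid g_i(x)\ge-\delta\ \forall i\}.
\]
The initial set $\X_0$ and the unsafe regions $S_1,\dots,S_q$ are of this form. The initial state has an absolutely continuous law $\mu_0$ on $\X_0$.

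\begin{define}
A \emph{plan} is a joint law of an initial state $x_0\sim\mu_0$ and a measurable input $u:[0,T]\to U$.
\end{define}

Every strategy that produces well-defined trajectories induces a plan, even if it is discontinuous, has memory, or is randomized. The cost of a plan is
\[
J_0=\E\Big[\int_0^T\ell(t,x,u)\,dt+h(x(T))\Big],
\]
where $\ell,h$ are polynomials, nonnegative on $K\times U$ and $\X$, and $\ell$ is affine in $u$. Quadratic input costs are included by adding an input $u_0$ with $|u|^2\le u_0\le\text{const}$. Each safety criterion is of one of the forms
\begin{equation}\label{eq:crit}
J_k=\E\!\int_0^T\! c_k(u)\one_{S_k}(x)\,dt,\quad J_k=\Prob\{x(T)\in S_k\},
\end{equation}
with $c_k$ affine and nonnegative on $U$. The choice $c_k=1$, $S_k=\X_u$ is the expected unsafe time of~\cite{ccp}.

\begin{problem}\label{prob}
Given budgets $b_1,\dots,b_q$, let $p^\star$ be the infimum of $J_0$ over all plans with $J_k\le b_k$ for $k=1,\dots,q$. Find a smooth feedback $u=\kappa(t,x)$ that meets the budgets and whose cost is close to $p^\star$.
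\end{problem}

\begin{assume}\label{as}
(a) All trajectories of \eqref{eq:sys} from $\X_0$ stay in a fixed compact subset of the interior of $\X$.
(b) $\operatorname{vol}(\X_0^\delta\setminus\X_0)=O(\delta)$ as $\delta\downarrow0$.
(c) Some plan satisfies $J_k<b_k$ for $k=1,\dots,q$.
\end{assume}

Part (a) says that the box is large enough. Part (b) holds if each polynomial defining $\X_0$ has a nonzero gradient at its zeros in $\X_0$. We assume nothing about the boundaries of the unsafe regions.

\section{Occupation Measure-based Reformulation}
\subsection{Infinite-dimensional linear program}
A plan has an occupation measure $\mu$ on $K\times U$, which records the expected time that $(t,x(t),u(t))$ spends in each set. It also has a final law $\mu_T$. For all $v\in C^1(K)$, these satisfy the Liouville equation
\begin{multline}\label{eq:liou}
\int v(T,\cdot)\,d\mu_T-\int v(0,\cdot)\,d\mu_0\\
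=\int\big(\partial_tv+\nabla_x v\cdot(f+Gu)\big)\,d\mu .
\end{multline}
Every $J_k$ is linear in $(\mu,\mu_T)$. Let $\mathtt P$ be the LP that minimizes $J_0$ over nonnegative measures subject to \eqref{eq:liou} and the budgets.

It is standard that $\inf\mathtt P=p^\star$. Indeed, given a feasible pair, let $\bar u(t,x)\in U$ be the conditional mean of $u$ under $\mu$. The superposition principle~\cite[Thm.~8.2.1]{ags} represents the state marginals by a law on solutions of $\dot x=f+G\bar u$. The resulting plan has the same criteria, because these are affine in $u$.

\subsection{Exactness for polynomial feedback}
The function $\bar u$ is only measurable, and its closed loop may have many solutions. Our first result shows that this irregularity brings no advantage.

\begin{thm}\label{thm:exact}
Under Assumption~\ref{as}, the infimum of $J_0$ over polynomial feedbacks $\kappa:K\to U$ that meet the budgets equals $p^\star=\inf\mathtt P$.
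\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

In particular, the best cost under polynomial feedback is a convex function of the strictly feasible budgets.

\section{Semidefinite and Sum-of-Squares Synthesis}
In this section we suppose that $\mu_0=\rho_0\one_{\X_0}dx$, where $\rho_0$ is a polynomial that is positive on $\X_0$.

\subsection{Finite-dimensional programs}
Let $Q_{2r}(S)$ be the cone of polynomials $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are SOS and every term has degree at most $2r$. Here the $g_j$ are the polynomials defining $S$, together with one quadratic for each coordinate interval of $\X$. The cones $Q_{2r}(\X)$ and $Q_{2r}(K)$ use only the quadratics of the respective boxes.

Following~\cite{ppr,khj}, our unknowns are a density $\rho(t,x)$ and a vector $m(t,x)$ that represents $\rho u$. For $F=F_0+F_1\cdot u$, put $F[\rho,m]=F_0\rho+F_1\cdot m$. According to the form of $J_k$ in \eqref{eq:crit}, put
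\[
e_k(x)=\int_0^Tc_k[\rho,m]\,dt\quad\text{or}\quad e_k(x)=\rho(T,x).
\]
The program $\mathtt S_r$ minimizes
\begin{equation}\label{eq:obj}
\int_K\ell[\rho,m]\,dt\,dx+\int_\X h\,\rho(T,\cdot)\,dx
\end{equation}
over polynomials $\rho,m$ and $w_k(x)$ of degree at most $2r$, subject to
\begin{subequations}
\begin{align}
&\rho-2^{-r}\in Q_{2r}(K),\label{c:pos}\\
&\rho A_0+\textstyle\sum_im_iA_i\ \text{ is an SOS matrix},\label{c:U}\\
&\partial_t\rho+\dv(\rho f+Gm)\in Q_{2r}(K),\label{c:L}\\
&\rho(0,\cdot)-\rho_0\in Q_{2r}(\X_0),\label{c:0}\\
&w_k\in Q_{2r}(\X),\quad w_k-e_k\in Q_{2r}(S_k),\label{c:w}\\
&\textstyle\int_\X w_k\,dx\le b_k,\qquad k=1,\dots,q.\label{c:b}
\end{align}
\end{subequations}
Constraint \eqref{c:w} is the majorization used in~\cite{hls,ccp}. Thanks to it, only integrals over boxes are needed. The program is an SDP, and we denote its infimum by $p_r$. Its soundness follows from the usual argument for density functions.

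\begin{thm}\label{thm:sound}
Under Assumption~\ref{as}(a), every feasible point of $\mathtt S_r$ defines a smooth rational feedback $\kappa=m/\rho:K\to U$. Its closed loop meets all budgets, and its cost is at most \eqref{eq:obj}.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Convergence}
Write $J_k^\delta$ and $p^\star(\delta)$ for the criteria and the optimal value when each $S_k$ is replaced by $S_k^\delta$. The following is our main result.

\begin{thm}\label{thm:rate}
Under Assumption~\ref{as}, there is a constant $C$ such that, for all large $r$, the program $\mathtt S_r$ is feasible and
\begin{equation}\label{eq:rate}
p^\star\le p_r\le p^\star\Big(C\frac{\log r}{r}\Big)+C\frac{\log r}{r}.
\end{equation}
Moreover, $p_r\downarrow p^\star$.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Thus $p_r-p^\star=O(\log r/r)$ whenever $p^\star(\delta)-p^\star=O(\delta)$. This condition is generic. The function $p^\star(\cdot)$ is monotone, hence differentiable almost everywhere, so the condition holds for the regions $S_k^\delta$ at almost every small level $\delta$.

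One might try to prove the theorem by convolving an optimal occupation measure with a narrow kernel. For a singular measure, the resulting error in \eqref{eq:liou} need not be small in $L^1$. Instead, we perturb the initial state of each trajectory, delay its input by a small random time, and let that same input transport the perturbation. This gives smooth solutions of the Liouville equation, which we superpose. Forming a vector field from superposed densities is familiar from controller blending~\cite{rc} and flow matching~\cite{lipman}. Here we also approximate the square root of each transported density by a polynomial, which yields the SOS certificates directly.

\subsection{Other safety requirements}
The first consequence concerns complete avoidance, which may be impossible for every Lipschitz feedback (Section~V).

\begin{thm}\label{thm:exp}
Let Assumption~\ref{as}(a,b) hold, let $q=1$, and let $J_1$ be the expected time in $\X_u$. Suppose that from each point of $\X_0$ some input avoids $\X_u$. Let $p^{\rm safe}$ be the infimum of $J_0$ over plans that almost surely avoid $\X_u$. For each $\varepsilon>0$ there is $c>0$ such that, for all large $r$, the program $\mathtt S_r$ with budget $b_1=e^{-cr}$ has value at most $p^{\rm safe}+\varepsilon$.
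\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The second consequence concerns the time $\tau=\int_0^T\one_{\X_u}(x)\,dt$ of an individual trajectory. Add a clock $\dot z=v\in[0,1]$ to the controller, with state interval $[-1,T+2]$. Let $z(0)$ be uniform on $[0,\eta]$ and independent of $x_0$, where $0<\eta<1$. For given $b,\beta>0$, impose
\begin{equation}\label{eq:clock}
\begin{aligned}
&\E\textstyle\int_0^T(1-v)\one_{\X_u}(x)\,dt\le\eta^2,\\
&\Prob\{z(T)\ge b-\eta\}\le\beta-2\eta .
\end{aligned}
\end{equation}
Both budgets have the form \eqref{eq:crit}. Let $p_{r,\eta}$ be the value of $\mathtt S_r$ for this extended system.

\begin{cor}\label{cor}
(a) Let Assumption~\ref{as}(a,b) hold. Every feasible point of the extended program gives a controller with $\Prob\{\tau\ge b\}<\beta$. If some plan satisfies this inequality, then $\lim_{\eta\downarrow0}\lim_{r\to\infty}p_{r,\eta}$ is the infimum of $J_0$ over all such plans.

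(b) Let $\bar x$ be a known initial state satisfying Assumption~\ref{as}(a), and let $\bar p<\infty$ be the infimum of the cost over inputs with $\tau<b$. Take $\mu_0$ uniform on the ball of radius $\eta$ about $\bar x$, set $\beta=3\eta$, and replace $\X_u$ by $\X_u^{C\eta}$ for a large constant $C$. Simulate a feasible controller once and apply the recorded input at $\bar x$. Then $\tau<b$ with probability at least $1-3\eta$, and the expected cost is at most \eqref{eq:obj} plus $O(\eta)$. Moreover, $\limsup_{\eta\downarrow0}\lim_{r\to\infty}p_{r,\eta}\le\bar p$.
\end{cor}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\section{Examples}
\subsection{The rate is sharp}
Consider $\dot x=u\in[0,1]$ with $T=1$, $\X=[-1,1]$ and $\X_u=\{x\in\X\mid x\ge0\}$. Let $\mu_0$ be uniform on $[-\frac38,-\frac18]$, and take $\ell=2-x$ and $h=0$. The expected unsafe time is limited to $b_1=\frac{13}{32}$. It is best to let the nearer half of the initial states enter $\X_u$, while the others wait just outside it.

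\begin{thm}\label{thm:sharp}
In this example, $p^\star(\delta)-p^\star=O(\delta)$ and $p_r-p^\star=\Theta(\log r/r)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

The lower bound uses only the pointwise inequalities implied by $\mathtt S_r$. Stronger positivity certificates therefore cannot improve it. It concerns the certified cost; the actual cost of a controller may be lower.

\subsection{Exactness fails for a known initial state}
In the same example, take $x_0=-\frac14$ and $b_1=\frac38$. A path that spends time $\tau\le\frac34$ in $\X_u$ saves at most $\tau^2/2$ compared with waiting at the boundary. A Lipschitz feedback therefore saves at most $9/128$. A plan that chooses $\tau=\frac34$ or $\tau=0$ by a fair coin saves $9/64$. Hence Theorem~\ref{thm:exact} is false for Dirac distributions.

\subsection{Exactness fails for a zero budget}
Let $\dot x_1=1$, $\dot x_2=u\in[-1,1]$ and $T=4$. Take $\mu_0$ uniform on $[-3,-2]\times[-4,4]$ and $\X_u=[0,1]\times[-1,1]$. From every initial state, one of the inputs $u\equiv\pm1$ avoids $\X_u$.

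Now apply any Lipschitz feedback. The upper edge of $\X_0$ reaches $x_1=0$ with $x_2\ge1$, and the lower edge does so with $x_2\le-1$. By continuity, a set of initial states of positive measure arrives with $|x_2|<\frac12$. The expected unsafe time is thus positive. Theorem~\ref{thm:exp} nevertheless makes it exponentially small.

\section{Conclusion}
With an absolutely continuous initial distribution and strictly feasible budgets on unsafe time, smooth feedback is as good as any strategy. It can be synthesized and certified by a single SDP, at a rate whose dependence on the order is sharp. The constants in our bounds depend on the dimension and can grow exponentially with the horizon, and we have not tested the programs numerically. We leave open whether Theorem~\ref{thm:exact} holds for every atomless initial distribution.

\appendices
\section{Polynomial Densities that Follow a Plan}\label{app:con}
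In this appendix, Assumption~\ref{as}(a,b) holds and $\rho_0$ is as in Section~IV. Positive constants $C,c,\Delta_0$ depend only on the problem data, and not on the budgets. The values of $C$ and $c$ may change from line to line.

Fix $\Delta\in(0,\Delta_0]$, with $\Delta_0$ small, and an integer $M\ge1$ with $M/\Delta\le r$. A quantity is \emph{negligible} if its modulus is at most $Cr^Ce^{-cM}$. This class is closed under finite sums, products, square roots and multiplication by $r^C$. We write $Q(S)$ for $Q_{2d}(S)$ with some $d=O(M/\Delta)$.

We use the following classical fact twice.

\smallskip\noindent
$(\ast)$ Let $F$ be entire, real on real points, and bounded by $Cr^Ce^{CM}$ for $|\operatorname{Im}z|\le\Delta$. By Cauchy's estimate on a product of Bernstein ellipses, its Chebyshev coefficients on a fixed box are at most $Cr^Ce^{CM-c\Delta|\alpha|}$. Truncation at a suitable total degree $O(M/\Delta)$ therefore leaves a negligible uniform error.
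\smallskip

The first lemma is known; see~\cite{gkv} for this use of Chebyshev polynomials.

\begin{lem}\label{lem:small}
If $F$ has degree at most $d\ge1$, then $Cd^C\sup_K|F|+F\in Q_{2d}(K)$. The same holds on $\X$.
\end{lem}
\begin{proof}
Rescale each coordinate interval to $[-1,1]$. The coefficients of $F$ in the tensor Chebyshev basis $(T_\alpha)$ have absolute sum at most $Cd^C\sup|F|$. We have
\begin{align*}
2(1\pm T_\alpha)&=(1\pm T_\alpha)^2+1-T_\alpha^2,\\
1-T_\alpha^2&=\textstyle\sum_i\big(1-T_{\alpha_i}(y_i)^2\big)\prod_{j<i}T_{\alpha_j}(y_j)^2 .
\end{align*}
Since $1-T_k(y)^2$ is $1-y^2$ times a square, $1\pm T_\alpha\in Q_{2d}$.
\end{proof}

\begin{lem}\label{lem:W}
For each $S\in\{\X_0,S_1,\dots,S_q\}$ there is a square $W$ of degree $O(M/\Delta)$ such that $W-1\in Q(S)$ and $W\le\one_{S^\Delta}+\text{negligible}$ on $\X$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:small}, there is a constant $R$ with $R\pm g_i\in Q(\X)$ for all $i$. Apply $(\ast)$ on $[-R,R]$ to
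\[
\tfrac12+\tfrac12\operatorname{erf}\big(\sqrt M\,(2y+\Delta)/\Delta\big),
\]
and add a negligible constant. This gives a polynomial $\zeta$ with $0\le\zeta\le1+\text{negligible}$ on $[-R,R]$ and $\zeta\ge1$ on $[0,R]$, which is negligible on $[-R,-\Delta]$. Then $W=\prod_i\zeta(g_i)^2$ has the required upper bound.

By the Markov--Luk\'acs theorem, $\zeta^2-1=\sigma_0+y(R-y)\sigma_1$ with SOS $\sigma_0,\sigma_1$ of degree $O(M/\Delta)$. Since
\[
Ry(R-y)=y^2(R-y)+(R-y)^2y,
\]
we obtain $\zeta(g_i)^2-1\in Q(S)$. Finally,
\[
W-1=\sum_i\big(\zeta(g_i)^2-1\big)\prod_{j<i}\zeta(g_j)^2 .\qedhere
\]
\end{proof}

For a constant $\Lambda\ge1$, let $\mathcal N$ be the centered Gaussian density on $\R^{n+1}$ with covariance $\sigma^2I$, where
\[
\sigma^2=\Delta^2/(8\Lambda^2M).
\]
Then $1/\sigma\le Cr$. Outside the ball of radius $\Delta$, both the values and the mass of $\mathcal N$ are negligible.

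\begin{lem}\label{lem:packet}
Let $\Psi$ be an orientation-preserving diffeomorphism of $\R^{n+1}$ with $\Psi(y_0)=0$. Suppose that its derivatives of orders one to three are bounded by $\Lambda$ and that $\Psi^{-1}$ is $\Lambda$-Lipschitz. Suppose also that $\Psi$ extends holomorphically, with bound $\Lambda$, to the complex ball of radius $1/\Lambda$ about $y_0$. Put $a=(\mathcal N(\Psi)\det D\Psi)^{1/2}$. Then there is a polynomial $P$ of degree $O(M/\Delta)$ such that $\|P-a\|_{C^1(K)}$ is negligible. The constants depend on $\Psi$ only through $\Lambda$.
\end{lem}
\begin{proof}
Let $z=y-y_0$ and $B=D\Psi(y_0)$. Using the bilinear dot product, put $E(z)=Bz\cdot Bz/(4\sigma^2)$. Then $a=\mathcal N(0)^{1/2}e^{-E}H$, where
\[
H=(\det D\Psi)^{1/2}\exp\Big(-\frac{\Psi\cdot\Psi-Bz\cdot Bz}{4\sigma^2}\Big).
\]
For real $z$, both $E(z)$ and $|\Psi|^2/(4\sigma^2)$ are at least $2M|z|^2/\Delta^2$.

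The numerator in the exponent of $H$ is $O(|z|^3)$. If $\Delta_0$ is small, $H$ is therefore holomorphic on the complex ball $|z|\le2\Delta$, with $|H|\le Ce^{C\Delta M}\le Ce^{M/4}$ there. Its homogeneous Taylor term of degree $j$ is bounded by $Ce^{M/4}(|z|/2\Delta)^j$. Hence its Taylor polynomial $H_M$ of degree $M$ satisfies
\begin{align*}
|H-H_M|&\le Ce^{M/4}2^{-M}&&(|z|\le\Delta),\\
|H_M|&\le CMe^{M/4}e^{M|z|^2/\Delta^2}&&(z\in\mathbb C^{n+1}).
\end{align*}

Put $F=\mathcal N(0)^{1/2}e^{-E}H_M$. For real $|z|\le\Delta$, the difference $F-a$ is negligible. For real $|z|\ge\Delta$, both $F$ and $a$ are negligible. For $|\operatorname{Im}z|\le\Delta$ we have
\[
\operatorname{Re}E(z)\ge2M|\operatorname{Re}z|^2/\Delta^2-CM,
\]
so $|F|\le Cr^Ce^{CM}$. Now $(\ast)$ gives $P$ with $\sup_K|P-a|$ negligible.

Both $a$ and $P$ have $C^2(K)$ norm at most $Cr^C$, the latter by Markov's inequality. The interpolation inequality $\|\cdot\|_{C^1}^2\le C\|\cdot\|_{C^0}\|\cdot\|_{C^2}$ on $K$ completes the proof.
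\end{proof}

Choose $L$ so that $\X_0^{L\Delta}$ contains the Euclidean $\Delta$-neighborhood of $\X_0^\Delta$ for all $\Delta\le\Delta_0$. For small $\Delta_0$, the polynomial $\rho_0$ is positive on $\X_0^{L\Delta}$, and all trajectories from this set stay in a fixed compact subset of the interior of $\X$.

Call a measure $\nu$ on pairs $(\xi,u)$ of initial states and inputs \emph{adapted} if its first marginal is $(\rho_0+\Delta)\one_{\X_0^{L\Delta}}d\xi$. Define $J_k^\delta(\nu)$ by integrating against $\nu$ in place of the expectation. By Assumption~\ref{as}(b), every plan becomes adapted on adding a measure of mass $O(\Delta)$, whose inputs we may choose freely.

\begin{prop}\label{prop}
Let $C\delta_r\le\Delta\le\Delta_0$ and let $\nu$ be adapted. There are polynomials of degree at most $2r$ satisfying \eqref{c:pos}--\eqref{c:w} whose objective is at most $J_0(\nu)+C\Delta$, and for which
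\[
\int_\X w_k\le J_k^{C\Delta}(\nu)+C\Delta\,\nu\{\xi\in S_k^{C\Delta}\}+e^{-cr\Delta}.
\]
Here $e^{-cr\Delta}\le\Delta$, and the constants do not depend on $\nu$.
\end{prop}
\begin{proof}
\emph{Step 1: transported Gaussians.} Multiply $f$ and $G$ by a smooth compactly supported function of $(t,x)$ that equals one within distance one of $K$. Fix $(\xi,u)$ and extend $u$ by zero outside $[0,T]$.

For $(\theta,\xi')\in\R^{n+1}$, let $\gamma_{\theta,\xi'}$ be the solution with input $u(t-\theta)$ that coincides, for $t\le\theta$, with the unforced solution through $\xi'$ at time $0$. For $s\in[-2\Delta,T]$, set
\[
\Gamma_s(\theta,\xi')=\big(\theta+s,\ \gamma_{\theta,\xi'}(\theta+s)\big).
\]
The map $\Gamma_0$ does not involve $u$. The map $\Gamma_s$ is $\Gamma_0$ followed by the flow, in the parameter $s$, of the field
\[
V_s(t,x)=\big(1,\ f(t,x)+G(t,x)u(s)\big).
\]
Thus $\Gamma_s$ is a smooth diffeomorphism, even though $u$ is only measurable. Its derivatives of each positive order, and those of its inverse, are bounded uniformly in $u$ and $s$.

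Let $\Psi_s=\Gamma_s^{-1}-(\Delta,\xi)$. The curve $\Gamma_s(\Delta,\xi)$ stays within $O(\Delta)$ of $K$, where the fields are polynomial. By Gr\"onwall's inequality for complex initial data, $\Psi_s$ extends holomorphically and boundedly to a ball of fixed radius about $\Gamma_s(\Delta,\xi)$. Lemma~\ref{lem:packet} therefore applies with a uniform $\Lambda$. It gives functions $a_s$ and polynomials $P_s$, which are measurable in $(s,\xi,u)$ by construction.

The function $a_s^2$ is the density of $\Gamma_s(\theta,\xi')$ when $(\theta,\xi')$ is Gaussian with mean $(\Delta,\xi)$ and covariance $\sigma^2I$. The continuity equation for $V_s$ gives
\begin{multline}\label{eq:cont}
\int_{-2\Delta}^T\Big(\partial_ta_s^2+\dv\big((f+Gu(s))a_s^2\big)\Big)ds\\
=a_{-2\Delta}^2-a_T^2 .
\end{multline}
The first coordinate of $\Psi_s(t,x)$ is $t-s-\Delta$. For $s\in\{-2\Delta,T\}$ and $t\in[0,T]$, its modulus is at least $\Delta$. So the right-hand side of \eqref{eq:cont} is negligible on $K$.

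\emph{Step 2: the polynomials.} Define
\[
\hat\rho=\int\!\!\int_{-2\Delta}^TP_s^2\,ds\,d\nu,\qquad
m=\int\!\!\int_{-2\Delta}^Tu(s)P_s^2\,ds\,d\nu .
\]
Let $\psi(t)=1+(2+t)^{2j}$, with $j$ fixed and so large that $\psi'+\psi\dv f>1$ on $K$. By Putinar's theorem~\cite{putinar}, a polynomial that is positive on the box $K$ belongs to $Q_{2d}(K)$ for some $d$. This applies, with $d$ fixed, to $\psi'+\psi\dv f-1$.

Put $\rho=\hat\rho+\epsilon\psi$, where $\epsilon\ge2^{-r}$ is a negligible number, taken large enough for the two uses of Lemma~\ref{lem:small} below. Put $w_k=W_ke_k$, with $W_k$ given by Lemma~\ref{lem:W} for $S_k$.

Integrals of SOS polynomials or matrices of bounded degree are again SOS. Since $u(s)\in U$ and $0\in U$, we obtain \eqref{c:pos} and \eqref{c:U}, and each $e_k$ is SOS. This gives \eqref{c:w}, because $w_k-e_k=(W_k-1)e_k$.

By \eqref{eq:cont} and Lemma~\ref{lem:packet}, the polynomial $\mathcal R=\partial_t\hat\rho+\dv(\hat\rho f+Gm)$ is negligible on $K$. Lemma~\ref{lem:small} gives $\epsilon+\mathcal R\in Q(K)$. Adding $\epsilon(\psi'+\psi\dv f-1)$ proves \eqref{c:L}.

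\emph{Step 3: the initial constraint.} For $s\le0$ we have $a_s(0,x)^2=\mathcal N(-s-\Delta,x-\xi)$. For $s>0$, the value $a_s(0,x)^2$ is negligible. Up to a negligible error on $\X$, the polynomial $\hat\rho(0,\cdot)$ is therefore the convolution of $(\rho_0+\Delta)\one_{\X_0^{L\Delta}}$ with the $n$-dimensional Gaussian of covariance $\sigma^2I$.

Let $\bar\rho_0$ be the convolution of the polynomial $\rho_0+\Delta$ with the same Gaussian. Then $\bar\rho_0-\rho_0-\Delta$ has fixed degree and coefficients $O(\Delta^2)$. Hence $\bar\rho_0-\rho_0\in Q(\X)$ if $\Delta_0$ is small.

By the choice of $L$, the polynomial $F=\hat\rho(0,\cdot)-\bar\rho_0$ is negligible on $\X_0^\Delta$. It is bounded by $Cr^C$ on $\X$. With $W_0$ given by Lemma~\ref{lem:W} for $\X_0$, the product $F^2W_0$ is thus negligible on all of $\X$. By Lemma~\ref{lem:small},
\[
\epsilon^2-F^2=(\epsilon^2-F^2W_0)+F^2(W_0-1)\in Q(\X_0).
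\]
Therefore $2\epsilon(\epsilon+F)=(\epsilon+F)^2+\epsilon^2-F^2\in Q(\X_0)$. Constraint \eqref{c:0} follows from
\[
\rho(0,\cdot)-\rho_0=(\epsilon+F)+(\bar\rho_0-\rho_0)+\epsilon(\psi(0)-1).
\]

\emph{Step 4: cost and budgets.} Lemma~\ref{lem:W} gives $\int_\X w_k\le\int_{S_k^\Delta}e_k+\text{negligible}$. In this integral and in \eqref{eq:obj}, we may drop $\epsilon\psi$ and replace $P_s$ by $a_s$ at negligible cost.

Fix $t\in[0,T]$, and let $\Phi(x,u)\ge0$ be bounded, measurable and zero for $x\notin\X$. The substitution $\theta=t-s$ gives
\begin{multline*}
\int_{-2\Delta}^T\!\int\Phi(x,u(s))\,a_s(t,x)^2\,dx\,ds\\
\le\E\,\Phi\big(\gamma_{\theta,\xi'}(t),u(t-\theta)\big),
\end{multline*}
where the expectation is over the Gaussian pair $(\theta,\xi')$. Outside an event of negligible probability, $0\le\theta\le2\Delta$ and $|\xi'-\xi|\le\Delta$. In that case Gr\"onwall's inequality gives
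\[
\big|\gamma_{\theta,\xi'}(t)-x(\max\{t-\theta,0\})\big|\le C\Delta,
\]
where $x(\cdot)$ is the trajectory of $(\xi,u)$.

Consequently the cost of $\gamma_{\theta,\xi'}$ exceeds that of $x$ by at most $C\Delta$. If $\gamma_{\theta,\xi'}(T)\in S_k^\Delta$, then $x(T)\in S_k^{C\Delta}$. For a running criterion, splitting the integral at $t=\theta$ yields
\begin{multline*}
\int_0^Tc_k(u(t-\theta))\one_{S_k^\Delta}(\gamma_{\theta,\xi'}(t))\,dt\\
\le2\Delta c_k(0)\one_{S_k^{C\Delta}}(\xi)+\int_0^Tc_k(u)\one_{S_k^{C\Delta}}(x)\,dt .
\end{multline*}
Integration against $\nu$ gives the stated bounds, with a negligible term in place of $e^{-cr\Delta}$.

\emph{Step 5: choice of $M$.} All degrees above are $O(M/\Delta)$. They are at most $2r$ if $M=\lfloor c_1r\Delta\rfloor$ with $c_1$ small. If $\Delta\ge C\delta_r$ with $C$ large, then $M\ge1$ and the total negligible error is at most $e^{-cr\Delta}\le\Delta$.
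\end{proof}

\section{Proofs of the Main Results}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:sound}]
By \eqref{c:pos} and \eqref{c:U}, $\kappa$ is smooth near $K$ and maps $K$ into $U$. By Assumption~\ref{as}(a), the closed-loop flow $\phi_t$ is defined on $\X_0$ for $t\le T$ and stays in $\X$. The time derivative of $\rho(t,\phi_t(x))\det D\phi_t(x)$ is
\[
\big(\partial_t\rho+\dv(\rho f+Gm)\big)(t,\phi_t(x))\,\det D\phi_t(x)\ge0 .
\]
With \eqref{c:0}, this gives $\rho(t,\phi_t(x))\det D\phi_t(x)\ge\rho_0(x)$ on $\X_0$. Hence the density of $x(t)$ is at most $\rho(t,\cdot)$ on $\X$. All integrands in the criteria are nonnegative. So $J_0$ is at most \eqref{eq:obj}, and $J_k\le\int_{S_k}e_k\le\int_\X w_k\le b_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Theorem~\ref{thm:sound} gives $p_r\ge p^\star$, and the feasible sets increase with $r$. For every plan, $J_k^\delta\downarrow J_k$ as $\delta\downarrow0$, by dominated convergence. By Assumption~\ref{as}(c), there are therefore a plan $\bar\pi$ and $\beta_0>0$ with $J_k^\delta(\bar\pi)\le b_k-\beta_0$ for all small $\delta$.

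Take $\Delta=C\delta_r$ with $C$ as in Proposition~\ref{prop}. Let $\pi$ be any plan with $J_k^{C\Delta}(\pi)\le b_k$ for all $k$. The mixture $\pi_\lambda=(1-\lambda)\pi+\lambda\bar\pi$ satisfies $J_k^{C\Delta}\le b_k-\lambda\beta_0$. Complete it to an adapted measure and apply Proposition~\ref{prop}. We obtain
\[
\int_\X w_k\le b_k-\lambda\beta_0+C'\Delta,
\]
and an objective of at most $J_0(\pi)+C'(\lambda+\Delta)$. The choice $\lambda=C'\Delta/\beta_0$ gives \eqref{c:b}. Taking the infimum over $\pi$ proves \eqref{eq:rate}.

Finally, let $\pi$ be feasible for Problem~\ref{prob} and fix $\lambda\in(0,1)$. Then $\pi_\lambda$ meets the budgets strictly, so it is feasible for $p^\star(\delta)$ when $\delta$ is small. Hence $p^\star(\delta)\to p^\star$, and $p_r\downarrow p^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Feedbacks induce plans, so their infimum is at least $p^\star$. Conversely, fix $\varepsilon>0$. By mixing as above, choose a plan with cost at most $p^\star+\varepsilon$ and with $J_k\le b_k-3\beta_1$ for some $\beta_1>0$.

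Approximate the density of $\mu_0$ within $\eta$ in $L^1(\X_0)$ by a positive polynomial probability density. Keep the conditional law of the input given $x_0$, using $u=0$ where it is undefined. The criteria of this plan, and those of every feedback, change by $O(\eta)$ uniformly. Apply Theorems~\ref{thm:sound} and~\ref{thm:rate} to the new density with budgets $b_k-2\beta_1$. For small $\eta$, we obtain a smooth $\kappa$ which, under $\mu_0$, has cost at most $p^\star+2\varepsilon$ and satisfies $J_k\le b_k-\beta_1$.

Contract $\kappa$ slightly toward a relative interior point of $U$, and approximate it within the affine hull of $U$. This gives polynomials $\kappa_j:K\to U$ that converge uniformly to $\kappa$. Their trajectories converge uniformly, by Gr\"onwall's inequality with the Lipschitz constant of $\kappa$. Thus their costs converge. Since $S_k$ is closed, Fatou's lemma gives $\limsup_jJ_k(\kappa_j)\le J_k(\kappa)<b_k$.
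\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
An input that avoids $\X_u$ from one point avoids some $\X_u^\delta$ from all nearby points. By compactness, there are $\delta>0$ and a Borel map $\xi\mapsto u^\xi$, taking finitely many values, such that $u^\xi$ avoids $\X_u^\delta$ from every $\xi$ near $\X_0$.

Take a plan that almost surely avoids $\X_u$ and costs at most $p^{\rm safe}+\varepsilon/3$. Its probability of meeting $\X_u^\delta$ tends to zero with $\delta$. On that event, replace its input by $u^{x_0}$. For small $\delta$, this adds at most $\varepsilon/3$ to the cost.

Complete this plan to an adapted $\nu$ using the inputs $u^\xi$. Fix $\Delta$ so small that $C\Delta\le\delta$ and that the $O(\Delta)$ cost terms are at most $\varepsilon/3$. Then $J_1^{C\Delta}(\nu)=0$ and $\nu\{\xi\in\X_u^{C\Delta}\}=0$. For large $r$, Proposition~\ref{prop} gives $\int_\X w_1\le e^{-cr\Delta}$.
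\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $\tau'=\int_0^T(1-v)\one_{\X_u}(x)\,dt$. Then $\tau\le z(T)+\tau'$, and Markov's inequality gives $\Prob\{\tau'\ge\eta\}\le\eta$. Hence \eqref{eq:clock} implies $\Prob\{\tau\ge b\}\le\beta-\eta$. This also shows that $p_{r,\eta}$ is at least the stated infimum.

Conversely, take a plan with $\Prob\{\tau\ge b\}<\beta$ and set $v=\one_{\X_u}(x)$. Then $\tau'=0$, and for small $\eta$,
\[
\Prob\{z(T)\ge b-\eta\}\le\Prob\{\tau\ge b-2\eta\}<\beta-2\eta .
\]
Theorem~\ref{thm:rate} therefore bounds $\lim_rp_{r,\eta}$ by the cost of this plan.

(b) Under a common input, trajectories from $\bar x$ and from a point of the ball stay within $O(\eta)$ of each other. Choose $C$ so that their values of each $g_i$ differ by at most $C\eta$. The first two claims then follow from (a) and Theorem~\ref{thm:sound}.

For the last claim, take an input with $\tau<b$. For small $\eta$, its trajectory from $\bar x$ spends less than $b-2\eta$ in $\X_u^{2C\eta}$. Using this input on the whole ball, with $v=\one_{\X_u^{C\eta}}(x)$, makes both left-hand sides of \eqref{eq:clock} zero. Now apply Theorem~\ref{thm:rate}.
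\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Let $a=-x_0$. Trajectories are nondecreasing, so a trajectory with unsafe time $\tau>0$ enters $\X_u$ at time $1-\tau$. In all cases $\tau\le1-a$, and
\[
x(t)\le\hat x(t):=\min\{t-a,0\}+\max\{t-1+\tau,0\}.
\]
The cost of the trajectory is $2+a^2/2-\tau^2/2+D$, where $D=\int_0^1(\hat x-x)\,dt\ge0$.

The concave function $j(\tau)=\frac38\tau-\frac12\tau^2$ has minimum $j_*(a)=\min\{0,j(1-a)\}$ on $[0,1-a]$. Put $Z=D+j(\tau)-j_*(a)\ge0$. Every plan satisfies
\[
J_0+\tfrac38J_1=\E\big[2+a^2/2+j_*(a)\big]+\E Z .
\]
Consider moving at full speed throughout if $a<\frac14$, and otherwise moving at full speed and stopping just short of $0$. This plan has $J_1=\frac{13}{32}=b_1$, and $\E Z$ is arbitrarily small. It follows that every feasible plan satisfies
\begin{equation}\label{eq:Z}
\E Z\le J_0-p^\star .
\end{equation}
Stopping at $-2\delta$, and entering only if $a<\frac14-C\delta$, shows that $p^\star(\delta)\le p^\star+O(\delta)$. Theorem~\ref{thm:rate} then gives the upper bound.

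For the lower bound, take a feasible point of $\mathtt S_r$ with objective at most $p^\star+\varepsilon$, where $0<\varepsilon\le2^{-10}$. By \eqref{eq:Z}, its closed loop has $\E Z\le\varepsilon$. The polynomial $\rho$ dominates the closed-loop density. Since $\ell\ge1$ and the closed-loop cost is at least $p^\star$, their difference has integral at most $\varepsilon$ over $K$.

Let $I=[\frac12,1]$. We always have $Z\ge D$, and $Z\ge\tau/32$ when $\tau\le\frac{11}{16}$. Three estimates follow.
\begin{itemize}
\item Since $\hat x\ge0$ on $I$, we have $\int_I\max\{-x,0\}\,dt\le Z$.
\item The time in $I$ during which $x\in[0,\frac18]$ is at most $32Z$. This is immediate if $\tau\le\frac{11}{16}$. Otherwise $\hat x\ge\frac3{16}$ on $I$, and this time is at most $16D$.
\item The event $a\ge\frac5{16}$ has probability $\frac14$ and forces $\tau\le\frac{11}{16}$. So the expected time in $I$ during which $x<0$ is at least $\frac18-32\varepsilon$.
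\end{itemize}
Hence $\varrho(x)=\int_I\rho(t,x)\,dt$, which is nonnegative on $[-1,1]$ with integral at most $1$, satisfies
\begin{gather*}
\int_{-1}^0|x|\varrho\le2\varepsilon,\qquad\int_0^{1/8}\varrho\le33\varepsilon,\\
\int_{-1}^0\varrho\ge\tfrac18-32\varepsilon .
\end{gather*}

Let $Y(x)=\int_x^0\varrho$ and $d=64\varepsilon\le\frac1{16}$. The polynomial $Y$ has degree at most $2r+1$. It satisfies $|Y|\le1$ on $[-1,1]$ and $|Y|\le33\varepsilon$ on $[0,2d]$. Also,
\[
Y(-d)\ge\tfrac18-32\varepsilon-2\varepsilon/d\ge\tfrac1{16}.
\]

Bernstein's growth lemma gives $|Y|\le e^{Crd}$ on the complex disc $|z|\le2d$. Apply the two-constants theorem~\cite{ransford} in this disc, slit along $[0,2d]$. By scaling, the harmonic measure $\omega>0$ of the slit seen from $-d$ is an absolute constant. Thus
\[
\tfrac1{16}\le(33\varepsilon)^\omega e^{64Cr\varepsilon}.
\]
For $\varepsilon=c\delta_r$ with $64Cc<\omega$, the right-hand side tends to zero as $r\to\infty$. This contradiction shows that $p_r-p^\star\ge c\delta_r$ for all large $r$. \hfill$\square$

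\end{document}
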